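# A Short Proof of the Universal Growth Rate of $\mathcal H$-Consistency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The thesis of Zhong (2025) culminates in a universal growth rate: $\mathcal H$-consistency bounds for smooth margin-based, comp-sum and constrained losses behave like a square root near zero. We give one short, self-contained proof for all three families, using only convexity, Taylor's theorem and Jensen's inequality. It needs neither a characterization of the error transformation nor the implicit function theorem. Positive curvature is required at a single point only, and an attainment assumption for constrained losses is removed.

## 1. Introduction

A classifier is judged by its zero-one error but is usually trained with a smooth surrogate loss. How much is lost when a guarantee for the surrogate is converted into one for the zero-one error?

For the family of all measurable functions, this question was studied by Zhang (2004a), Bartlett, Jordan and McAuliffe (2006) and Steinwart (2007). Multi-class results were given by Zhang (2004b), Chen and Sun (2006), Ávila Pires, Szepesvári and Ghavamzadeh (2013), and Ávila Pires and Szepesvári (2016). Nowak-Vila, Bach and Rudi (2019) obtained square-root bounds from a Bregman representation of the regret. Frongillo and Waggoner (2021) showed that smooth, locally strongly convex surrogates admit no better rate.

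Awasthi, Mao, Mohri and Zhong (2022a,b) introduced *$\mathcal H$-consistency bounds*, which take the hypothesis set into account. Zhong (2025) develops this theory and concludes, following Mao, Mohri and Zhong (2024), that the rate is exactly a square root for three broad families of smooth losses. We take this to be the main theorem of the thesis.

The existing proof has two stages. First, a nested optimization over four variables is reduced to an explicit formula, separately for each multi-class family. Second, the minimizer in that formula is constructed with a parametric implicit function theorem, differentiated, controlled uniformly, and inserted into an integral remainder.

**Our results.** We replace both stages by three short lemmas, each covering all three families. The key observation is that the increments of a convex function are non-decreasing. A transfer between two different scores therefore gains at least as much as the same transfer between two scores tied at any point in between. The proof establishes the rate both for the formulas in the thesis and for the optimal bound, which can differ from them.

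Section 2 fixes notation. Sections 3 and 4 contain the whole proof, and Section 5 compares it with earlier work. Appendix A recovers the explicit comp-sum bounds of the thesis as a by-product.

## 2. Preliminaries

**$\mathcal H$-consistency bounds.** There are $n\ge2$ labels, and $p=(p_y)$ denotes their conditional distribution at an input $x$. For a loss $\ell$ and a hypothesis $h\in\mathcal H$, let $\mathcal C_\ell(h,x)=\sum_y p_y\,\ell(h,x,y)$ and
$$
R_\ell(h)=\mathbb E_x\Big[\mathcal C_\ell(h,x)-\inf_{h'\in\mathcal H}\mathcal C_\ell(h',x)\Big].
$$
This is the estimation error plus the minimizability gap, written $\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)$ in the thesis. The *error transformation* is
$$
\mathcal T(t)=\inf\{R_\ell(h): R_{\ell_{0-1}}(h)=t\},\qquad t\in[0,1],
$$
where the infimum runs over all $h\in\mathcal H$ and all distributions. It is the largest function for which $\mathcal T(R_{\ell_{0-1}}(h))\le R_\ell(h)$ always holds. Any transformation that is tight in the sense of the thesis equals $\mathcal T$.

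**Hypothesis sets.** As in the thesis, $\mathcal H$ is complete and, in the multi-class case, symmetric. This means that at each $x$ the score $h(x)$ ranges over $\mathbb R$, or the score vector $h(x,\cdot)$ ranges over $\mathbb R^n$. For constrained losses, score vectors are restricted to those with sum zero. The prediction is the sign of the score, or a label of highest score, with a fixed rule for ties.

**Loss functions.** Let $\Phi\colon I\to[0,\infty)$ be convex. As in the thesis, it is non-increasing for comp-sum losses and non-decreasing otherwise.

| Family | Loss | $s_y$ | $I$ | $\sigma$ | $w_y$ | $W$ |
|---|---|---|---|---|---|---|
| Margin-based ($y=\pm1$) | $\Phi(-yh(x))$ | $yh(x)$ | $\mathbb R$ | $0$ | $1-p_y$ | $1$ |
| Comp-sum | $\Phi(s_y)$ | $e^{h(x,y)}/\sum_{y'}e^{h(x,y')}$ | $(0,1)$ | $\frac1n$ | $p_y$ | $1$ |
| Constrained | $\sum_{y'\ne y}\Phi(s_{y'})$ | $h(x,y)$ | $\mathbb R$ | $0$ | $1-p_y$ | $2-\frac1{n-1}$ |

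In every row, $s$ ranges over $S=\{s\in I^n:\sum_y s_y=n\sigma\}$. The conditional error and conditional regret of the surrogate are
$$
F(s)=\sum_y w_y\Phi(s_y),\qquad \Delta=F(s)-\inf_S F .
$$

Throughout, $j$ is the predicted label and $i$ is a most likely label. Thus $s_j=\max_y s_y\ge\sigma$, and the zero-one conditional regret is $t=p_i-p_j$. When $t>0$, the labels $i$ and $j$ are distinct and
$$
w_i+w_j\le W. \tag{1}
$$
This is immediate in the first two rows. In the third, it follows from $1\le p_j+(n-1)p_i\le(n-1)(p_i+p_j)$.

**The formulas of the thesis.** For $\tau\in I$, $K\subseteq I$ and $t\in[0,1]$, define
$$
\psi_\tau(t)=\sup_{u:\ \tau\pm u\in I}\Big\{\Phi(\tau)-\tfrac{1-t}2\Phi(\tau+u)-\tfrac{1+t}2\Phi(\tau-u)\Big\},
\qquad \Psi_K(t)=\inf_{\tau\in K}\psi_\tau(t). \tag{2}
$$
The three growth theorems of the thesis estimate $\Psi_K$ for $K=\{0\}$, $K=[\frac1n,\frac12]$ and $K=[0,A]$. Its comp-sum formula also allows the endpoints $|u|=\tau$. These do not change the supremum, since the expression in braces is concave in $u$.

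## 3. General tools

The first lemma reduces any number of classes to the one-dimensional problem (2). It requires no smoothness.

**Lemma 1 (Transfer between two scores).** *If $t=p_i-p_j>0$, then $\Delta\ge W\psi_\tau(t/W)$ for every $\tau\in[s_i,s_j]$.*

*Proof.* Take $u\ge0$ with $\tau\pm u\in I$, and write $\Phi(\tau\pm u)-\Phi(\tau)=a\pm b$. Convexity gives $a\ge0$. The expression in (2) equals $\pm tb-a$ at $\pm u$, so $\psi_\tau(t)=\sup_{u\ge0}(t|b|-a)$.

Replace $s_j$ by $s_j-u$ and $s_i$ by $s_i+u$. The new vector lies in $S$, because $s_i\le\tau\le s_j$. The increments of $\Phi$ are non-decreasing, so
$$
\begin{aligned}
\Phi(s_j)-\Phi(s_j-u)&\ge\Phi(\tau)-\Phi(\tau-u)=b-a,\\
\Phi(s_i+u)-\Phi(s_i)&\le\Phi(\tau+u)-\Phi(\tau)=b+a .
\end{aligned}
$$
The regret is at least the resulting decrease of $F$:
$$
\Delta\ge(w_j-w_i)\,b-(w_i+w_j)\,a\ge t|b|-Wa .
$$
The last step uses (1) and the monotonicity of $\Phi$. Indeed, $w_j-w_i=-t$ and $b\le0$ for comp-sum losses, while $w_j-w_i=t$ and $b\ge0$ otherwise. Now take the supremum over $u$. ∎

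A single choice of $u$ bounds (2) from below.

**Lemma 2 (Quadratic lower bound).** *Suppose that $\Phi$ is $C^2$ and that $\Phi'$ does not vanish on a non-empty compact set $K\subset I$. Then there is $c>0$ such that $\Psi_K(t)\ge ct^2$ for all $t\in[0,1]$.*

*Proof.* By Taylor's theorem and compactness, there are $r,M>0$ such that, for $\tau\in K$ and $|u|\le r$, we have $\tau+u\in I$ and
$$
\Phi(\tau+u)\le\Phi(\tau)+\Phi'(\tau)u+Mu^2 .
$$
For these $\tau$ and $u$, the expression in (2) is at least $t\Phi'(\tau)u-Mu^2$. Let $m=\min_K|\Phi'|>0$, and enlarge $M$ so that $m/(2M)\le r$. Choosing $u=\pm mt/(2M)$, with the sign of $\Phi'(\tau)$, gives $\psi_\tau(t)\ge m^2t^2/(4M)$. ∎

A single example supplies all the upper bounds.

**Lemma 3 (Tied scores).** *Suppose that $\Phi$ is $C^2$, $\Phi'(\sigma)\neq0$ and $\Phi''(\sigma)>0$. Consider a hypothesis with $s=(\sigma,\dots,\sigma)$ and prediction $j$. Pick $i\ne j$, and set $p_i=\frac1n+\frac t2$, $p_j=\frac1n-\frac t2$ and $p_y=\frac1n$ for the other labels. Then there is a constant $C$ such that $\Delta\le Ct^2$ for all small $t>0$.*

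*Proof.* The function $B(v)=\Phi(\sigma+v)-\Phi(\sigma)-\Phi'(\sigma)v$ is convex and non-negative, with $B(0)=0$. By Taylor's theorem, there are $\mu,r>0$ such that $B(v)\ge\mu v^2$ for $|v|\le r$. Hence, for any $0<\delta\le r$,
$$
B(v)\ge\mu\delta\,(|v|-\delta)\qquad\text{whenever }\sigma+v\in I .
$$
Indeed, the right side is non-positive for $|v|\le\delta$, and convexity gives $B(v)/|v|\ge\mu\delta$ for $|v|\ge\delta$.

For $t\le\frac1n$, the weights $w_y$ are at least $\frac1{2n}$ and lie within $\frac t2$ of their mean $\bar w$. Every point of $S$ has the form $s+v$ with $\sum_y v_y=0$, and
$$
\begin{aligned}
F(s+v)-F(s)&=\Phi'(\sigma)\sum_y(w_y-\bar w)v_y+\sum_y w_yB(v_y)\\
&\ge\sum_y\Big(-\frac{t|\Phi'(\sigma)|}2\,|v_y|+\frac{\mu\delta}{2n}\,(|v_y|-\delta)\Big).
\end{aligned}
$$
Take $\delta=nt|\Phi'(\sigma)|/\mu$, which is at most $r$ for small $t$. The terms in $|v_y|$ cancel, leaving $\Delta\le\mu\delta^2/2=n^2\Phi'(\sigma)^2t^2/(2\mu)$. ∎

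## 4. A universal growth rate

**Theorem 4 (Upper and lower bounds).** *In the setting of Section 2, let $\Phi$ be $C^2$ and consider one of the following cases.*

1. *Margin-based losses: $\Phi'(0)>0$, $\Phi''(0)>0$ and $K=\{0\}$.*
2. *Comp-sum losses: $\Phi'(\frac12)<0$, $\Phi''(\frac1n)>0$ and $K=[\frac1n,\frac12]$.*
3. *Constrained losses: $\Phi'(0)>0$, $\Phi''(0)>0$ and $K=[0,A]$, for any $A>0$.*

*Then, as $t\to0^+$,*
$$
\mathcal T(t)=\Theta(t^2)\qquad\text{and}\qquad\Psi_K(t)=\Theta(t^2),
$$
*and both lower bounds hold on all of $[0,1]$. In particular, there is a constant $\kappa$ such that $R_{\ell_{0-1}}(h)\le\kappa\sqrt{R_\ell(h)}$ for all $h\in\mathcal H$ and all distributions, and the exponent $\frac12$ is optimal.*

*Proof.* In each case $\sigma\in K$. Since $\Phi'$ is non-decreasing, it does not vanish on $K$. Thus Lemmas 2 and 3 apply.

*Upper bounds.* Concentrate the distribution at one input, with $p$ and $h$ as in Lemma 3. Then $R_{\ell_{0-1}}(h)=t$ and $R_\ell(h)=\Delta\le Ct^2$, so $\mathcal T(t)\le Ct^2$. Lemma 1, applied to the same example with $\tau=\sigma$, gives $W\Psi_K(t/W)\le\Delta\le Ct^2$.

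*Lower bounds.* Lemma 2 gives $\Psi_K(t)\ge ct^2$. For $\mathcal T$, it suffices to find $c'>0$ such that $\Delta\ge c't^2$ for all $s$ and $p$, where $t=p_i-p_j$. Jensen's inequality then yields
$$
R_\ell(h)=\mathbb E_x[\Delta]\ge c'\,\mathbb E_x[t^2]\ge c'\,R_{\ell_{0-1}}(h)^2 .
$$
We may assume $t>0$. Whenever $[s_i,s_j]$ meets $K$, Lemmas 1 and 2 give $\Delta\ge ct^2/W$. We check this condition for each family.

**Binary classification.** Since $s_i+s_j=0$, the interval $[s_i,s_j]$ contains $0$.

**Comp-sum losses.** We have $s_j\ge\frac1n$ and $s_i\le\frac12(s_i+s_j)\le\frac12$, so $[s_i,s_j]$ meets $[\frac1n,\frac12]$.

**Constrained losses.** Since $\mathcal T$ does not depend on $A$, we are free to choose $A$. As $\Phi(u)\ge\Phi(0)+\Phi'(0)u\to\infty$, we can arrange that $\frac12\Phi(A)\ge(n-1)\Phi(0)+1$. If $s_j\le A$, then $s_j\in K$. Otherwise, $p_j\le p_i$ implies $w_j\ge\frac12$, and comparison with the zero vector gives
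$$
\Delta\ge F(s)-F(0)\ge\tfrac12\Phi(A)-(n-1)\Phi(0)\ge1\ge t^2 .
$$

In every case, $c'=\min\{c/W,1\}$ works. ∎

## 5. Comparison with previous work

**Assumptions.** Theorem 4 contains the three "upper and lower bound" theorems in the last chapter of Zhong (2025). The binary hypotheses are the same. The multi-class hypotheses are weaker: the thesis asks for $\Phi''>0$ throughout $(0,\frac12]$ or $[0,\infty)$, while we use it only at $\sigma$. To reach a conclusion about $\mathcal T$ for constrained losses, the thesis also assumes that $\inf_{\tau\ge0}\psi_\tau(t)$ is attained in a fixed bounded interval. The last step of our proof makes this assumption unnecessary.

**The formulas and the optimal bound.** Following Mao, Mohri and Zhong (2023b), the thesis identifies $\mathcal T(t)$ in the three families with
$$
\psi_0(t),\qquad \Psi_{[1/n,1/2]}(t),\qquad W\,\Psi_{[0,\infty)}(t/W). \tag{3}
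$$
Lemma 1, with $\tau=0$, $\tau=\min\{s_j,\frac12\}$ and $\tau=s_j$ respectively, shows that each of these is at most $\Delta$. (All three vanish at $t=0$.) By Jensen's inequality, each gives an $\mathcal H$-consistency bound whenever it is convex. Thus Lemma 1 also reproves these bounds.

Equality with $\mathcal T$ can fail when $n\ge3$, as Appendix B shows. An upper bound on (3) therefore does not by itself prove that the square-root rate is optimal. This is why Theorem 4 treats both $\mathcal T$ and $\Psi_K$.

**Proof techniques.** Several ingredients are borrowed.

- The function $\psi_0$ is the transform of Bartlett et al. (2006). The passage from conditional to expected regrets by Jensen's inequality appears there and in Zhang (2004a).
- Modifying only the scores of $i$ and $j$ is the device used by Awasthi et al. (2022b) and Mao et al. (2023a,b). Earlier reductions from multi-class to binary calibration functions were given by Ávila Pires et al. (2013) and Ávila Pires and Szepesvári (2016).
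- Lemma 2 is the usual gradient-step estimate of smooth optimization.
- Fixing a tied prediction and perturbing the distribution, as in Lemma 3, is the strategy of Frongillo and Waggoner (2021).

The simplification comes from moving both increments to a common point $\tau$ in Lemma 1. This replaces the four-variable optimization, and it lets the one example of Lemma 3 bound both $\mathcal T$ and $\Psi_K$. The proof never uses the existence or regularity of a minimizer.

## 6. Conclusion

The universal square-root rate follows from one transfer inequality, one Taylor step and one nearly uniform distribution. The same argument covers margin-based, comp-sum and constrained losses, under weaker multi-class assumptions than before. We have not addressed the results of the thesis on adversarial losses or bounded hypothesis sets.

## Appendix A. Explicit bounds for comp-sum losses

Let $\Phi(u)=(1-u^q)/q$ for $q\ge-1$, with $\Phi(u)=-\log u$ at $q=0$. This is the family of Mao et al. (2023a) and of the comp-sum chapter of the thesis, whose parameter is $q+1$. Their bound is $G_q(R_{\ell_{0-1}}(h))\le R_\ell(h)$, where
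$$
G_q(t)=\begin{cases}2^{-q}g_q(t)&-1\le q\le0,\\ n^{-q}g_q(t)&0<q<1,\\ t/(qn^q)&q\ge1,\end{cases}
$$
with $g_0(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$ and, for $q\neq0$,
$$
g_q(t)=\frac{Z^{1-q}-1}{q},\qquad Z=\frac{(1+t)^{1/(1-q)}+(1-t)^{1/(1-q)}}2 .
$$

*Proof.* By Jensen's inequality, it suffices to show that $G_q$ is convex and that $\Delta\ge G_q(t)$.

For $q<1$, substitute $u=\tau v$ in (2), with $\tau\le\frac12$ and $|v|<1$. The expression is concave in $v$ and is maximized at $1\mp v=(1\pm t)^{1/(1-q)}/Z$, understood as a limit when $t=1$. This gives $\psi_\tau(t)=\tau^qg_q(t)$. Hence $g_q$ is non-negative and convex, being a supremum of affine functions that include zero. Minimizing over $\tau$ gives $\Psi_{[1/n,1/2]}=G_q$, and Lemma 1 gives $\Delta\ge G_q(t)$.

For $q\ge1$ we argue directly. Letting the $i$-th coordinate tend to $1$ shows that $\inf_S F\le(1-p_i)/q$. Since $\sum_y s_y^q\le1$,
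$$
q\Delta\ge p_i-\sum_y p_ys_y^q\ge\sum_y(p_i-p_y)s_y^q\ge ts_j^q\ge t\,n^{-q}.\qquad∎
$$

## Appendix B. The formulas (3) need not be tight

If $R_{\ell_{0-1}}(h)=1$, then almost surely $p_i=1$ and $j\ne i$.

**Comp-sum losses.** Take $\Phi(u)=2(1-\sqrt u)$. Then $\inf_S F=0$ and $s_i\le\frac12$, so $\mathcal T(1)\ge\Phi(\frac12)=2(\sqrt2-1)/\sqrt2$. By Appendix A, formula (3) gives $2(\sqrt2-1)/\sqrt n$, which is smaller for $n\ge3$.

**Constrained losses.** Take $\Phi(u)=e^u$ and $n=3$. Then $\inf_S F=0$ and $F(s)\ge e^{s_j}\ge1$, so $\mathcal T(1)\ge1$. Here $\psi_\tau(t)=e^\tau(1-\sqrt{1-t^2})$ and $W=\frac32$, so formula (3) gives $(3-\sqrt5)/2<1$.

## References

- B. Ávila Pires and C. Szepesvári (2016). Multiclass classification calibration functions. arXiv:1609.06385.
- B. Ávila Pires, C. Szepesvári and M. Ghavamzadeh (2013). Cost-sensitive multiclass classification risk bounds. *ICML*.
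- P. Awasthi, A. Mao, M. Mohri and Y. Zhong (2022a). $\mathcal H$-consistency bounds for surrogate loss minimizers. *ICML*.
- P. Awasthi, A. Mao, M. Mohri and Y. Zhong (2022b). Multi-class $\mathcal H$-consistency bounds. *NeurIPS*.
- P. Bartlett, M. Jordan and J. McAuliffe (2006). Convexity, classification, and risk bounds. *JASA* 101.
- D.-R. Chen and T. Sun (2006). Consistency of multiclass empirical risk minimization methods based on convex loss. *JMLR* 7.
- R. Frongillo and B. Waggoner (2021). Surrogate regret bounds for polyhedral losses. *NeurIPS*. arXiv:2110.14031.
- A. Mao, M. Mohri and Y. Zhong (2023a). Cross-entropy loss functions: theoretical analysis and applications. *ICML*. arXiv:2304.07288.
- A. Mao, M. Mohri and Y. Zhong (2023b). $\mathcal H$-consistency bounds: characterization and extensions. *NeurIPS*.
- A. Mao, M. Mohri and Y. Zhong (2024). A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968.
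- A. Nowak-Vila, F. Bach and A. Rudi (2019). A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958.
- I. Steinwart (2007). How to compare different loss functions and their risks. *Constructive Approximation* 26.
- T. Zhang (2004a). Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics* 32.
- T. Zhang (2004b). Statistical analysis of some multi-category large margin classification methods. *JMLR* 5.
- Y. Zhong (2025). *Fundamental Novel Consistency Theory: $\mathcal H$-Consistency Bounds*. PhD thesis, New York University. arXiv:2512.22880.
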